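# The Thermal Minority Game with time-correlated information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Thermal Minority Game with Gaussian strategies when the information is an isotropic Gaussian process with exponentially decaying memory. For temperatures $T>1/4$ we prove that the large $N$ dynamics is a Langevin equation whose mobility and noise are explicit functionals of the information spectrum. At sufficiently high $T$ the long time volatility is independent of this spectrum for $d<d_c$. For $d>d_c$ it is then given by a closed formula, and every time correlation strictly lowers it. For autoregressive information we also prove the formula for all $T>1/4$ and large $d$, where slow information takes the volatility from nearly its random value to nearly zero. For all $T>0$ and $d>d_c$ we construct stationary states which obey the formula. In the limit of slow autoregressive information their volatility vanishes at a second critical point, numerically $d\approx1.85$. Convergence to these states near that point is not proved.

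---

Models of adaptive agents competing for a scarce resource have given statistical physics a class of disordered systems driven by a stream of information. The best known is the minority game (MG) [1]. Its main observable is the volatility, which depends on the ratio $d$ between the dimension of the information and the number of agents [2]. A transition at $d_c\approx0.3374$ separates a crowded phase from one in which the total bid is predictable [3].

Most of the theory rests on the idea that the origin of the information hardly matters. Cavagna observed that the true history can be replaced by a random one [4]. The authors of the Thermal Minority Game (TMG) went further, and proposed that any ergodic information gives the same behaviour [5]. Garrahan, Moro and Sherrington [6] started from this premise, took $\delta$-correlated information, and argued that in continuous time it leaves only a coupling between agents. Their diffusion matrix was later corrected by Marsili and Challet [7] and by Coolen and Heimel [8], still for $\delta$-correlated information.

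Work beyond this case has concentrated on true histories. Challet and Marsili found that these matter for $d>d_c$, and attributed this to the unequal frequencies of the histories rather than to their order in time [9]. Coolen and Shayeghi [10] treated inner product strategies by formal generating functional methods, and estimated the volatility assuming short history correlation times. Their effective equation for the bids contains the linear filter which appears below. The same filter is a known approximation for long adaptive filters [11]. High dimensional diffusion limits are known rigorously for stochastic gradient descent with independent data [12].

Here we keep the distribution of the information at each instant fixed, and vary only its correlations in time. We derive the continuous time dynamics (Theorem 1) and analyse its long time behaviour, for $T>1/4$, whenever two order parameters settle (Theorem 2). We prove that they do settle at high temperature, and at large $d$ for autoregressive information (Theorem 3). In these regimes the information integrates out of the volatility for $d<d_c$ and does not for $d>d_c$. Finally we construct stationary states for all $T>0$ and $d>d_c$ (Theorem 4), and find in them a transition which is absent for $\delta$-correlated information.

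We use the model of [6] with Gaussian vectors. Each of $N$ agents has two strategies $R_i^{1,2}\in\mathbb R^D$ with independent standard normal entries, and $d=D/N$ is fixed. Let $p_i$ be half the difference of their points. Agent $i$ makes a choice $\hat s_i=\pm1$, independently of the others, with mean $s_i=\tanh(p_i/T)$. The information is
$$
I(t)=\sum_{j\ge0}b_j\,\zeta(t-j),\qquad \sum_j b_j^2=1,\qquad |b_j|\le Ce^{-j/C},\tag{1}
$$
where the $\zeta(t)\in\mathbb R^D$ have independent $\mathcal N(0,1/D)$ entries. Thus $I(t)$ is isotropic, ergodic, and of length $1+o(1)$. Its correlations are $c_j=\sum_l b_lb_{l+|j|}$ and its spectrum is $S(\omega)=\sum_{j\in\mathbb Z}c_je^{ij\omega}$. We call it *white* if $S\equiv1$, and *autoregressive* if $b_j=\sqrt{1-r^2}\,r^j$ with $0\le r<1$.

Let $X$ be the matrix with rows $x_i=(R_i^1-R_i^2)/\sqrt{2D}$, and put $w=\sum_i(R_i^1+R_i^2)/\sqrt{2D}$ and $\gamma=\sqrt{d/2}$. Write $A$ for the total bid divided by $\sqrt N$. The rules of [6] then read $p(t)=p(0)+Xy(t)$, with $y(0)=0$ and
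$$
y(t+1)=y(t)-\gamma A(t)I(t),\qquad A(t)=\gamma\,I(t)\cdot\big(w+X^{\mathsf T}\hat s(t)\big).\tag{2}
$$
The initial points are independent of the information. We condition on the strategies and assume
$$
\|X\|=1+d^{-1/2}+o(1),\qquad |w|^2\le2N,\qquad \max_i\big||x_i|^2-1\big|\le N^{-1/2}\ln N,
$$
which hold with probability tending to one. Constants $c,C$ never depend on $N$.

The relevant functions of $y$ are
$$
a=w+X^{\mathsf T}s,\qquad G=\frac{|a|^2}{N},\qquad \Delta=\frac1N\sum_i(1-s_i^2),\qquad \kappa=\frac{\Delta}{4T}.\tag{3}
$$
Here $G$ measures the mean bid, $\Delta$ the decision noise, and $\kappa$ the response of the market to a single round. Note that $a=\nabla U$ for the convex function $U=w\cdot y+\sum_iT\ln[2\cosh(p_i/T)]$.

For $0\le\kappa<1$, and with $\oint=\int_0^{2\pi}d\omega/2\pi$, define
$$
\Psi=1+2\kappa\sum_{j\ge1}c_je^{ij\omega},\qquad M_l(\kappa)=\oint\frac{S^l}{|\Psi|^2}\quad(l=0,1,2).\tag{4}
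$$
We have $\mathrm{Re}\,\Psi=1-\kappa+\kappa S\ge1-\kappa$. As a function of $e^{i\omega}$, $\Psi$ is therefore analytic and free of zeros on a disc of radius larger than one. Hence $1/\Psi=\sum_{j\ge0}\eta_je^{ij\omega}$, where $\eta_0=1$ and the $\eta_j$ decay exponentially, uniformly for $\kappa$ bounded away from one. Integrating $\mathrm{Re}(1/\Psi)$ gives
$$
(1-\kappa)M_0+\kappa M_1=1.\tag{5}
$$
The spectrum of the bids, the mobility and the noise strength will turn out to be
$$
S_A=\frac{GS+\Delta}{2|\Psi|^2},\qquad
\mu=\oint\frac S\Psi=(1-\kappa)M_1+\kappa M_2,\qquad
\Gamma=\oint SS_A=\frac{GM_2+\Delta M_1}{2}.\tag{6}
$$

We first take the continuous time limit, with $\tau=t/2N$. Fix $\kappa_1<1$, and replace $\kappa$ by $\min(\kappa,\kappa_1)$ in $\Psi$ and $\mu$. Let $t_1$ be the first round at which $\kappa>\kappa_1$. For $T>1/4$ we take $\kappa_1=1/(4T)$, so that $t_1=\infty$.

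**Theorem 1.** *Let $T>0$ and $\tau_1<\infty$, and allow any initial points in $[-\infty,\infty]$. The game can be coupled to the solution of*
$$
dY=-\mu(Y)\,a(Y)\,d\tau+\sqrt{\Gamma(Y)}\,dW,\qquad Y_0=0,\tag{7}
$$
*so that $|y(t)-Y_{t/2N}|=o(\sqrt N)$ and, for each fixed $j\ge0$,*
$$
\frac1{2N}\sum_{j\le t'<t}A(t')A(t'-j)=\int_0^{t/2N}\!d\tau\oint S_A\cos j\omega+o(1).\tag{8}
$$
*Both errors are in probability, uniformly in $t\le\min(2N\tau_1,t_1)$.*

In the notation of [6], where $h=Xw/2N$ and $J=XX^{\mathsf T}/2N$, Eq. (7) is
$$
dp=-\mu\,(h+Js)\,dt+(\Gamma J)^{1/2}dW .
$$
For white information $\mu=1$ and $\Gamma$ is the instantaneous variance of $A$. This gives the form proposed in [7].

*Proof.* Write $\prec$ for a bound in absolute value up to a power of $\ln N$. Random bounds of this kind hold for all rounds at once, with probability tending to one. Let $L=\lceil\ln^2N\rceil$, and let $I^\circ$ be the sum (1) cut at $j=L$. The error made by this cut, or by cutting $c_j$ or $\eta_j$ at $L$, is smaller than any power of $N$.

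*Step 1: linear response.* We have $x_i\cdot I(t)\prec N^{-1/2}$. For $t,t'\ge n+L$, the vectors $I^\circ(t)$ and $I^\circ(t')$ are independent of $y(n)$. Gaussian concentration for linear and quadratic forms gives
$$
I(t)\cdot a(n)\prec1,\qquad
\frac{\gamma^2}{T}\sum_i\big(1-s_i(n)^2\big)\big(x_i\cdot I(t)\big)\big(x_i\cdot I(t')\big)-2\kappa(n)c_{t-t'}\prec N^{-1/2}.\tag{9}
$$
For $n=0$ this holds for all $t,t'\ge0$. The decision noise $\nu(t)=\gamma\sum_i(x_i\cdot I(t))(\hat s_i-s_i)$ satisfies $\nu\prec1$ by Hoeffding's inequality.

Suppose $|A(t')|\le R$ for all $t'<t$, with $R\ge1$. Each $p_i$ then moves by $\prec RN^{-1/2}$ per round. In $A(t)=\gamma I(t)\cdot a(t)+\nu(t)$ we expand $s_i(t)$ to first order about round $n\le t$. We evaluate the linear term by (9) at round $\max(n-L,0)$, and bound the remainder termwise. This gives
$$
A(t)+2\kappa(n)\sum_{t'=n}^{t-1}c_{t-t'}A(t')-\gamma I(t)\cdot a(n)-\nu(t)\prec R^2(t-n+1)^2N^{-1/2}.\tag{10}
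$$

*Step 2: the bids are bounded.* Set $A=0$ at negative times. Take $R=N^{1/10}$ and $t<t_1$, and assume the bound $R$ before round $t$. Apply (10) to each round $t'\in[t-L,t]$, with $n=\max(t'-L,0)$. Since $\kappa(n)-\kappa(t)\prec RN^{-1/2}$, we find
$$
A(t')+2\kappa(t)\sum_{j\ge1}c_jA(t'-j)\prec1 .
$$
Convolution with the $\eta_j$ belonging to $\kappa(t)$ gives $A(t)\prec1$, and in particular $|A(t)|\le R$. By induction, $A(t)\prec1$ for all $t<t_1$ in our time range. So (10) holds with $R\prec1$.

*Step 3: Gaussian bids.* Given the past and $I(t)$, the noise $\nu(t)$ is a sum of independent centred terms of size $\prec N^{-1/2}$. By (9), its variance $v(t)$ satisfies $v(t)-\Delta(t)/2\prec N^{-1/2}$.

The $L^1$ Berry–Esseen theorem [13] bounds the Wasserstein distance between such a sum and the Gaussian of equal variance by a constant times the bound on the terms. We can therefore construct standard normal variables $\chi(t)$, independent of the past and of the information, for which $|\nu-\sqrt v\,\chi|$ has conditional mean $\prec N^{-1/2}$. Both variables are $\prec1$, so $\sum_t(\nu-\sqrt v\,\chi)^2\prec N^{1/2}$.

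Divide time into blocks $[n,n+\ell)$ of length $\ell=\lfloor N^{1/10}\rfloor$. Set $\hat A=0$ on the first $2L$ rounds of each block. On the remaining rounds set
$$
\hat A(t)=\sum_{j\le L}\eta_j\Big[\gamma I^\circ(t-j)\cdot a(n)+\sqrt{\Delta(n)/2}\;\chi(t-j)\Big],
$$
with the $\eta_j$ belonging to $\kappa(n)$. Solving (10) within each block gives
$$
\sum_t(A-\hat A)^2\prec N\big(\ell^{-1}+\ell^4N^{-1}+\ell N^{-1/2}\big)\prec N^{9/10}.
$$
The matrix with columns $I(t)$, $t\le2N\tau_1$, has operator norm $\prec1$, since it is a summable combination of Gaussian matrices. Therefore
$$
y(t)=-\gamma\sum_{t'<t}\hat A(t')I^\circ(t')+o(\sqrt N).
$$

*Step 4: the increment over a block.* Condition on the past before round $n$, and let $e$ be a unit vector along $a(n)$. With $\hat A$ restricted to the block,
$$
\sum_t\hat A(t)I^\circ(t)=\sum_t\alpha(t)\zeta(t),\qquad \alpha(t)=\sum_{j\le L}b_j\hat A(t+j).
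$$
The $\alpha(t)$ depend only on the variables $\zeta\cdot e$ and $\chi$ of the block. Given these, the part of the sum orthogonal to $e$ is exactly $(\sum_t\alpha^2/D)^{1/2}Z_n^\perp$, with $Z_n^\perp$ a standard Gaussian vector in $e^\perp$. Adding an independent component along $e$ produces a standard Gaussian vector $Z_n$, independent of the past.

Away from the ends of the block, and up to negligible errors,
$$
\mathbb E\,\gamma\hat A(t)\,I^\circ(t)\cdot e=\frac{|a|}{2N}\sum_j\eta_jc_j=\frac{\mu|a|}{2N},\qquad \mathbb E\,\alpha(t)^2=\Gamma .
$$
Both sequences consist of products of Gaussian variables, and have range of dependence $O(L)$. With $\delta=\ell/2N$ and coefficients evaluated at $y(n)$, it follows that
$$
-\gamma\sum_t\hat A(t)I^\circ(t)=-\mu a\,\delta+\sqrt{\Gamma\delta}\,Z_n+\epsilon_ne+\epsilon_n'\sqrt\delta\,Z_n^\perp,\tag{11}
$$
where $\mathbb E\epsilon_n^2\prec\ell/N$ and $\mathbb E\epsilon_n'^2\prec\ell^{-1/2}$. Over $O(N/\ell)$ blocks, $\sum|\epsilon_n|\prec\sqrt{N/\ell}$. The last terms of (11) form a martingale with second moment $\prec N\ell^{-1/2}$. Thus $y$ follows the Euler scheme of (7), with increments $\sqrt\delta Z_n$, up to a cumulative error $o(\sqrt N)$.

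The functions $\sqrt G$, $\sqrt\Delta$, $\mu$ and $\sqrt\Gamma$ are bounded and $CN^{-1/2}$-Lipschitz in $y$. Hence the drift of (7), and its diffusion coefficient in Hilbert–Schmidt norm, are $C$-Lipschitz. Stop when the cumulative error exceeds a small multiple of $\sqrt N$. The inequalities of Doob and Gronwall then give the first claim. Equation (8) follows from Step 3 and the law of large numbers for $\hat A$ in each block. $\square$

The coefficients of (7) can be made deterministic. Call a continuous schedule $(\kappa_\tau,G_\tau)$ *self-consistent* if the solution of (7) with coefficients evaluated on this schedule has $\kappa(Y_\tau)-\kappa_\tau\to0$ and $G(Y_\tau)-G_\tau\to0$ in probability, for each $\tau$. By the same Gronwall estimate, Theorem 1 also holds for such a solution.

One self-consistent schedule is $\kappa_\tau=\mathbb E\kappa(Y_\tau)$, $G_\tau=\mathbb EG(Y_\tau)$, with expectations over $W$. Indeed, this defines a McKean–Vlasov equation with Lipschitz coefficients, which has a unique solution for all times. That solution is a $C(\tau)$-Lipschitz function of $W$ in the Cameron–Martin norm. The Gaussian Poincaré inequality then shows that $\kappa(Y_\tau)$, $G(Y_\tau)$ and $|Y_\tau|/\sqrt N$ have variances $O(1/N)$.

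We next need the static problem of [3]. Let $Z$ be standard normal, and let $m_\rho$ be $\rho Z$ clipped to $[-1,1]$. Define $\rho$, $Q$, $\phi$, $B$ and $H$ by
$$
Q=\mathbb E\,m_\rho^2,\quad d\rho^2=1+Q,\quad \phi=\mathbb P(|\rho Z|>1),\qquad
B=1-Q,\quad H=(1+Q)\Big(1-\frac{1-\phi}{d}\Big)_+^2.\tag{12}
$$
The solution $\rho$ is unique, because $(1+Q)/\rho^2$ decreases from $\infty$ to $0$. The function $(1-\phi)\rho^2-1-Q$ has derivative $\sqrt{2/\pi}\,e^{-1/(2\rho^2)}$, so it has a single zero. This zero defines $d_c$, and $H>0$ exactly when $d>d_c$. The replica value of the squared volatility for $d>d_c$ is $(B+H)/2$ [3].

The following lemma is a standard application of Gaussian comparison. Let $m$ minimise $|w+X^{\mathsf T}m|$ on $[-1,1]^N$, and put $\bar a=w+X^{\mathsf T}m$.

**Lemma.** *In probability, $|\bar a|^2/N\to H$. Moreover, the following hold with probability tending to one.*

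*(i) If $d>d_c$, the empirical law of the $m_i$ approaches that of $m_\rho$. For each $\epsilon>0$ there is $\delta>0$ such that every $m'\in[-1,1]^N$ with $|w+X^{\mathsf T}m'|\le|\bar a|+\delta\sqrt N$ has $|m'-m|^2\le\epsilon N$.*

*(ii) If $d<d_c$, there are $\delta>0$ and $m^\circ\in[-1+\delta,1-\delta]^N$ with $|w+X^{\mathsf T}m^\circ|=o(\sqrt N)$.*

*(iii) For each $\delta>0$, every submatrix $X_F$ of rows with $\big||F|-D\big|\ge\delta D$ has least singular value at least $c(\delta)>0$.*

*Proof.* We use the convex Gaussian min-max theorem [14]. It compares $\Phi=\min_v\max_u u\cdot\mathsf Gv$, over compact sets, with $\Phi'=\min_v\max_u(|v|\,\mathsf g\cdot u-|u|\,\mathsf h\cdot v)$, where $\mathsf G,\mathsf g,\mathsf h$ are standard Gaussian. Always $\mathbb P(\Phi<x)\le2\mathbb P(\Phi'\le x)$. For convex sets also $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'\ge x)$.

Take $v=(m,\sqrt N)$ and $|u|\le1$. The comparison problem for $|w+X^{\mathsf T}m|/\sqrt N$ is, up to $o(1)$, to minimise the positive part of
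$$
\psi(m)=\sqrt{1+|m|^2/N}-\frac{\mathsf h\cdot m}{N\sqrt d}.
$$
On the cube, $\psi$ has Hessian at least $c/N$. Its minimiser is $\rho_N\mathsf h$ clipped, with $\rho_N\to\rho$. Its minimum tends to $\sqrt{1+Q}\,[1-(1-\phi)/d]$, which gives the limit $H$.

For $d<d_c$ this minimum is negative. It remains negative on a slightly smaller cube, which gives (ii).

For $d>d_c$, apply the first inequality to the set of points whose empirical law is at a fixed distance or more from that of $m_\rho$. Strong convexity shows that this set contains no near minimiser. In particular $m$, $m'$ and their midpoint all have squared norm close to $NQ$. The parallelogram law gives (i).

Finally, the least singular value of an $n_1\times n_2$ standard Gaussian matrix, with $l=n_1-n_2+1\ge1$, is below $x$ with probability at most $(ex\sqrt{n_1}/l)^l$ [15]. A union bound over the $2^N$ sets $F$ gives (iii). $\square$

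We now turn to long times. All limits are in probability, with $N\to\infty$ followed by $\tau\to\infty$. Let $\langle\cdot\rangle$ be the average over rounds $t<2N\tau$, and let $\sigma^2=\langle A^2\rangle$. Random play has $\sigma^2=1$. We say that the game *settles* if
$$
\big\langle\,|\kappa-\langle\kappa\rangle|+|G-\langle G\rangle|\,\big\rangle\to0 .
$$
The answer for $d>d_c$ involves two functions,
$$
f(\kappa)=\frac{\kappa}{1-\kappa}\Big(4T+H\frac{M_2}{M_1}\Big)-B,\tag{13}
$$
$$
\Sigma(\kappa)=M_1\,\frac{B+H}{2}+(1-M_1)\,\frac{2T\kappa}{1-\kappa}.\tag{14}
$$
For $d>d_c$ the function $f$ is analytic, negative at $0$, and positive for $\kappa\ge B/(B+4T)$. It therefore has at least one root, and finitely many.

**Theorem 2.** *Let $T>1/4$ and $\sum_i|p_i(0)|\le CN$. Suppose that the game settles, and write $\kappa$ for $\langle\kappa\rangle$.*

*(a) If $d<d_c$, then $\sigma^2-2T\kappa/(1-\kappa)\to0$, and the autocorrelations of the bids approach those of the spectrum $\sigma^2\,\mathrm{Re}(1/\Psi)$. Suppose also that $T>(1+\sqrt d)^2/4$. Then the game with white information, and the same strategies and initial points, settles too, and the difference of the two volatilities tends to zero.*

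*(b) If $d>d_c$, then $f(\kappa)\to0$ and $\sigma^2-\Sigma(\kappa)\to0$. At every root of $f$ we have $\Sigma\le(B+H)/2$, with equality if and only if the information is white.*

*Proof.* By Theorem 1 it suffices to study the McKean–Vlasov solution. The mobility lies between two positive constants, so we may use the clock $du=\mu\,d\tau$. Then
$$
dY=-\nabla U\,du+\sqrt{2\theta}\,dW,\qquad \theta=\Theta(\kappa,G):=\frac{GM_2+\Delta M_1}{4\mu},\tag{15}
$$
where $\kappa$, $\Delta$ and $G$ now denote expectations at time $u$. An overline denotes the average over $u\le u_1$. We write $f_1\simeq f_2$ if $\overline{|f_1-f_2|}\to0$ as $N\to\infty$ and then $u_1\to\infty$. Neither this relation nor settling depends on which clock is used.

*General estimates.* Let $V=\sum_iV_i(p_i)$, where $V_i(p)=T\ln[2\cosh(p/T)]-m_ip\ge0$. Then $\nabla U=\bar a+\nabla V$ and $\nabla V=X^{\mathsf T}(s-m)$. Optimality of $m$ gives $\bar a\cdot\nabla V\ge0$ everywhere.

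Apply Itô's formula to $|\tilde Y|^2$, where $\tilde Y=Y+u\bar a$. Convexity gives $Y\cdot\nabla V\ge V(Y)-V(0)$, and $V(0)\le CN$. Hence
$$
\tfrac12\mathbb E|\tilde Y_{u_1}|^2+\int_0^{u_1}\mathbb E\big[V(Y)+u\,\bar a\cdot\nabla V(Y)\big]\,du\le CNu_1 .\tag{16}
$$
Put $v=\mathbb EV/N$ and $g=\mathbb E|\nabla V|^2/N$. Equation (16) has three consequences.

First, $\overline v\le C$. Also $v(u)\le C(1+\sqrt u)$, because $V(Y)\le V(\tilde Y)$ and $V$ is $C\sqrt N$-Lipschitz.

Second, $\mathbb E\,\bar a\cdot\nabla V/N\simeq0$, so $G\simeq H+g$.

Third, integrating the equation for $\tilde Y$ gives $\mathbb E|\overline{\nabla V}|^2\le CN/u_1$. For $d>d_c$, part (i) of the Lemma then gives $|\overline s-m|^2/N\to0$.

Itô's formula for $V$, together with (6), gives the energy balance
$$
\frac{dv}{du}\simeq q:=4\kappa\theta-g\simeq\frac{(1-\kappa)M_1}{\mu}\,\big[f(\kappa)-z\big],\qquad z:=g+\Delta-B.\tag{17}
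$$

So far we have not used settling. We need only its consequence that $\kappa$ and $G$ *vary slowly*, meaning that $\kappa_{u+u'}\simeq\kappa_u$ and $G_{u+u'}\simeq G_u$ for each fixed $u'$. In that case $q(u)\simeq[v(u+u')-v(u)]/u'$. The average modulus of the right side is at most $C/u'$. Since $u'$ is arbitrary, $q\simeq0$.

*Part (a).* Here $H=0$, and $q\simeq0$ says that $(1-\kappa)G\simeq\kappa\Delta$. Hence $GS+\Delta\simeq(G+\Delta)\,\mathrm{Re}\,\Psi$, and $G+\Delta\simeq4T\kappa/(1-\kappa)$. With (8) this proves the first assertion. Moreover,
$$
\theta-\frac{G+\Delta}{4}=\frac{(M_2-M_1)\,[(1-\kappa)G-\kappa\Delta]}{4\mu}\simeq0 .
$$
So $\theta$ takes the form which it has for white information.

To compare the two games, let $\mathbf n=(s_i,\sqrt{1-s_i^2})_i\in\mathbb R^{2N}$. The Cauchy–Schwarz inequality, applied to the derivative of $\arcsin\tanh(p/T)$, gives $(p-p')\cdot(s-s')\ge T|\mathbf n-\mathbf n'|^2$. Two solutions of (15) with schedules $\theta,\theta'$ and the same $W$ therefore obey
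$$
\frac{d}{du}\mathbb E|Y-Y'|^2\le-2T\,\mathbb E|\mathbf n-\mathbf n'|^2+2D\big(\sqrt\theta-\sqrt{\theta'}\big)^2.\tag{18}
$$
Let $Y'$ belong to white information, so that $\theta'=(G'+\Delta')/4$. By the triangle inequality, the last term of (18) is at most $\frac d2\|X\|^2\,\mathbb E|\mathbf n-\mathbf n'|^2$, plus $N$ times a quantity $\simeq0$.

Now $d\|X\|^2\to(1+\sqrt d)^2<4T$. Integrating (18) gives $\mathbb E|\mathbf n-\mathbf n'|^2/N\simeq0$. Thus $\kappa'\simeq\kappa$ and $G'\simeq G$, which proves (a).

*Part (b).* The main point is to show that $z\simeq0$. We use the entropy balance. Let $\mathcal S$ and $\mathcal I$ be the entropy and the Fisher information of the law of $Y_u$, both divided by $N$.

Since $G\ge|\bar a|^2/N$, the function $\theta$ is bounded below. The drift is smooth with bounded derivatives, so the Fokker–Planck equation gives
$$
d\mathcal S/du=\theta\mathcal I-4\kappa+o(1).
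$$
Stam's inequality $\mathcal I\ge2\pi e\,d\,e^{-2\mathcal S/d}$ [16] now implies $\mathcal S(1)\ge-C$. Equation (16) implies $\mathcal S(u_1)\le C\ln(Cu_1)$. So the time average of $\theta\mathcal I-4\kappa$ over $[1,u_1]$ is asymptotically nonpositive.

Integration by parts gives $N\mathcal I\ge\mathbb E[2\,\mathrm{div}\,\Phi-|\Phi|^2]$ for any smooth field $\Phi$ which is bounded with its derivatives. We construct a field which detects $z$.

Let $F=\{i:|m_i|\le1-\epsilon_N\}$, with $\epsilon_N\to0$ slowly. Since $1-\phi<d$, the Lemma gives $|F|\le(1-\delta)D$ for some $\delta>0$, and $(X_FX_F^{\mathsf T})^{-1}$ is bounded. For $i\notin F$ we have $|s_i-m_i|\le1-s_i\,\mathrm{sgn}\,m_i+\epsilon_N$. Because $|\overline s-m|^2/N\to0$, it follows that $N^{-1}\sum_{i\notin F}\mathbb E|s_i-m_i|\simeq0$. Define
$$
\Phi_0=X_F^{\mathsf T}(X_FX_F^{\mathsf T})^{-1}(s+m)_F,\qquad \Phi_1=\Phi_0-\nabla V .
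$$
Then $x_i\cdot\Phi_0=s_i+m_i$ for $i\in F$, and $\mathrm{div}\,\Phi_0=\sum_{i\in F}(1-s_i^2)/T$. Consequently, for some constant $\Lambda$,
$$
\frac{\mathbb E\,\mathrm{div}\,\Phi_1}N\simeq0,\qquad
\frac{\mathbb E\,\Phi_1\cdot\nabla V}{N}\simeq\frac1N\sum_i\mathbb E(s_i^2-m_i^2)-g\simeq-z,\qquad |\Phi_1|^2\le\Lambda N .
$$
Choose $\Phi=\lambda\nabla V+(\lambda z/\Lambda)\Phi_1$, where $\lambda(u)$ is any uniformly bounded function. We obtain
$$
\limsup\ \overline{\theta\big(8\lambda\kappa-\lambda^2g+\lambda^2z^2/\Lambda\big)-4\kappa}\ \le0 .\tag{19}
$$
This inequality holds whether or not the game settles.

For $\lambda=1/\theta$, the quantity averaged in (19) is $(q+z^2/\Lambda)/\theta$. Since $q\simeq0$, we get $z\simeq0$, and then $f(\kappa)\simeq0$ by (17). Thus $G\simeq H+B-\Delta$. Substituting this and (5) into $\oint S_A=(GM_1+\Delta M_0)/2$ gives $\Sigma$.

It remains to compare with white information, for which $M_1=1$. Otherwise $\Psi\not\equiv1$ at a root of $f$. Then $M_0=\sum_j\eta_j^2>1$, and $M_1<1$ by (5). At a root we also have $4T\kappa/(1-\kappa)<B$. So (14) is strictly smaller than $(B+H)/2$. $\square$

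Part (a) shows where the correlations go in the crowded phase. The passage from the spectrum $\mathrm{Re}\,\Psi$ to $\mathrm{Re}(1/\Psi)$ reverses the sign of every partial autocorrelation [17]. The partial autocorrelations of the bids are therefore minus those of $\sqrt\kappa\,I+\sqrt{1-\kappa}\,I_0$, with $I_0$ independent white information.

We now give two regimes in which the assumption of Theorem 2 can be removed.

**Theorem 3.** *Let $\sum_i|p_i(0)|\le CN$. The game settles in each of the following cases.*

*(i) The information is any process (1), $d\ne d_c$, and $T\ge T_0(d,S)$.*

*(ii) The information is autoregressive, $T>1/4$, and $d\ge d_0(T,r)$.*

*In both cases, if $d>d_c$, then $f$ has a unique root $\kappa_*$ and $\sigma^2\to\Sigma(\kappa_*)$.*

We first evaluate the autoregressive case. There $\Psi=[1-r(1-2\kappa)e^{i\omega}]/(1-re^{i\omega})$. With $k=\kappa/(1-\kappa)$ and $\varepsilon=(1-r^2)/(1+r^2)$, the integrals (4) give
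$$
M_1=\frac{\varepsilon(1+k)^2}{\varepsilon(1+k^2)+2k},\qquad
f=4Tk+H\,\frac{k(1+\varepsilon k)}{\varepsilon+k}-B .\tag{20}
$$
In particular $f'>0$, so the root is unique and simple.

*Proof of (i).* For $T\ge1$, the function $\sqrt\Theta$ is Lipschitz in $(\sqrt G,\sqrt\Delta)$, with a constant independent of $T$. For two solutions of (15), the last term of (18) is thus at most $C\,\mathbb E|\mathbf n-\mathbf n'|^2$. Take $T\ge C$, and start $Y'$ from an independent copy of $Y_{u'}$. Integration gives
$$
\int_0^\infty\Big[(\kappa_{u+u'}-\kappa_u)^2+(G_{u+u'}-G_u)^2\Big]du\le\frac CN\,\mathbb E|Y_{u'}|^2 .\tag{21}
$$
The right side is at most $C(1+u'^2)$, so $\kappa$ and $G$ vary slowly.

If $d>d_c$, the proof of Theorem 2 now gives $f(\kappa)\simeq0$ and $G\simeq H+B-4T\kappa$. For large $T$ we have $f'>0$ on $[0,1/4]$, an interval which contains all the roots. The root is therefore unique, and the game settles.

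If $d<d_c$, apply part (iii) of the Lemma to the $\lceil N/2\rceil$ entries of $Xy$ of smallest modulus. Since $d_c<1/2$, this gives $\sum_i|x_i\cdot y|\ge c\sqrt N|y|$. With part (ii) of the Lemma we get $U(y)-U(0)\ge c\sqrt N|y|-CN$. Hence
$$
\frac d{du}\mathbb E|Y|^2\le CN-c\sqrt N\,\mathbb E|Y| .
$$
The variance of $|Y_u|$ is $O(1)$ on each fixed time interval. So $\mathbb E|Y_u|^2\le CN$ on any such interval for large $N$, with $C$ independent of the interval. Averaging (21) over $u'\le u_1$ shows that the time variances of $\kappa$ and $G$ are at most $C/u_1$.

*Proof of (ii).* For large $d$ we may take $F=\{1,\dots,N\}$ in the derivation of (19). We have $\|XX^{\mathsf T}-1\|\le Cd^{-1/2}$ and $Q\le2/d$. So we may take $\Lambda=C/d$, and $|z|\le Cd^{-1/2}$. Also $B,H\to1$ as $d\to\infty$. The constants below do not depend on $d$.

Regard $g=B-4T\kappa+z\ge0$, $\theta=\Theta(\kappa,H+g)$ and $q=4\kappa\theta-g$ as functions of $(\kappa,z)$ on a compact set. The last relation in (17) is then an identity. Put
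$$
\lambda=\min(4\kappa/g,\lambda_1),\qquad \lambda_*=\frac{4\kappa_*}{B-4T\kappa_*},
$$
where $\lambda_1\ge1$ is a constant to be chosen. Since $v(u_1)=O(\sqrt{u_1})$, Eq. (17) gives $\overline q\to0$. Thus (19) implies $\limsup\overline\Xi\le0$ for the continuous function
$$
\Xi=\theta\big(8\lambda\kappa-\lambda^2g+\lambda^2z^2/\Lambda\big)-4\kappa-\lambda_*q .
$$
We show that $\Xi>0$ except at $(\kappa_*,0)$, where it vanishes.

Where $\lambda=\lambda_1$, we have $\lambda_1g\le4\kappa$ and $g+4T\kappa\ge1/2$. So $\kappa\ge1/[8(T+1)]$, and $\Xi\ge4\theta\lambda_1\kappa-C$. This is positive for a large fixed $\lambda_1$.

Elsewhere $g$ is bounded below, and
$$
\Xi=(\lambda-\lambda_*)\,q+\theta\lambda^2z^2/\Lambda .
$$
At $z=0$, both $\lambda-\lambda_*$ and $q$ have the sign of $\kappa-\kappa_*$, and both have a simple zero at $\kappa_*$. This is also true in the limit $B=H=1$. By compactness, their product is positive outside a fixed small neighbourhood of $\kappa_*$, once $d$ is large. Inside that neighbourhood the product is at least $c(\kappa-\kappa_*)^2-Cz^2$, while the last term is at least $c\,d\,z^2$. This proves the claim for large $d$.

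Hence $\kappa\simeq\kappa_*$ and $z\simeq0$, so the game settles. $\square$

Outside these regimes we can still show that every root of $f$ is realised, at every positive temperature. We use the product law found for white information in [7].

**Theorem 4.** *Let $T>0$ and $d>d_c$, let the information be any process (1), and let $\kappa_*$ be a root of $f$. Put $\theta_*=(B-4T\kappa_*)/(4\kappa_*)$. For $|m_i|<1$, draw the $p_i(0)$ independently with densities proportional to $e^{-V_i/\theta_*}$. For $m_i=\pm1$, set $p_i(0)=\pm\infty$. Then, for every fixed $\tau$ and as $N\to\infty$, $\kappa(t)\to\kappa_*$ uniformly in $t\le2N\tau$, and $\sigma^2\to\Sigma(\kappa_*)$.*

*Proof.* Let $g_*=B-4T\kappa_*>0$. The identity in (17), with $f=z=0$, gives $\Theta(\kappa_*,H+g_*)=\theta_*$. Run (7) with the constant schedule $(\kappa_*,H+g_*)$.

Let $F=\{i:|m_i|<1\}$. Agents outside $F$ have $s_i=m_i$, and optimality gives $x_i\cdot\bar a=0$ on $F$. Hence
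$$
dp_F=-X_FX_F^{\mathsf T}(s-m)_F\,du+\sqrt{2\theta_*}\,X_F\,dW .
$$
This is a Langevin equation with a constant mobility matrix, and it preserves the initial product law.

Under that law, integration by parts gives $\mathbb Es_i=m_i$ and $\mathrm{Var}\,s_i=(\theta_*/T)\,\mathbb E(1-s_i^2)$. Also $\mathrm{Var}\,s_i+\mathbb E(1-s_i^2)=1-m_i^2$. Thus $\mathbb E\kappa\to\kappa_*$ and $\mathbb EG\to H+g_*$. Both variances are $O(1/N)$, since the $s_i$ are independent and $\|X\|$ is bounded.

The schedule is therefore self-consistent. The convergence of $\kappa(Y)$ is uniform in time, because $Y/\sqrt N$ has a tight modulus of continuity. Theorem 1, with $\kappa_1\in(\kappa_*,1)$, now shows that $t_1>2N\tau$ with probability tending to one, and gives both claims. $\square$

The most marked effect occurs when the information changes slowly.

**Corollary.** *For autoregressive information, every $T>0$ and every $d>d_c$, the stationary value satisfies*
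$$
\Sigma(\kappa_*)=\frac{B+H}{2}\quad\text{at }r=0,\qquad\qquad \lim_{r\to1}\Sigma(\kappa_*)=\frac{|B-H|}{2}.\tag{22}
$$
*The function $B-H$ changes sign at some $d_*>d_c$. Moreover, for every $T>1/4$ and $\delta>0$ there are $r$ and $d$ such that the game started from $p(0)=0$ has limiting $\sigma^2<\delta$, whereas with white information it has limiting $\sigma^2>1-\delta$.*

*Proof.* Let $\varepsilon\to0$ in (20), noting that $k\le B/(4T)$ at the root. If $B>H$, then $4Tk\to B-H$ and $M_1\to0$. If $B\le H$, then $k\to0$ and $k/(\varepsilon+k)\to B/H$, so $M_1\to(H-B)/(H+B)$. In both cases (14) gives (22).

At $d_c$ we have $H=0<B$. For $d>d_c$, put $K=(1-\phi)\rho^2$. Then (12) gives
$$
H-B=\frac{K^2}{1+Q}-2(K-Q).
$$
As $d\to\infty$ we have $K\sim1/d$, while $K-Q$ is exponentially small. So $H>B$ for large $d$.

For the last claim, choose $r$ so that $\Sigma(\kappa_*)<\delta/2$ when $B=H=1$. Then take $d$ large, and apply Theorem 3(ii) both to this $r$ and to $r=0$. $\square$

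Numerical evaluation of (12) gives $d_*\approx1.85$, where white information has $\sigma^2\approx0.53$. The quantity $B$ measures how far the agents can still vary their choices, and $H$ measures the predictable bid. With white information the two add. With slow information the agents have time to use the first to cancel the second, and the cancellation is complete at $d_*$. In the limit $r\to1$ the response $\kappa_*$ is an order parameter for this transition: it is positive where $B>H$ and zero where $B\le H$.

Ergodicity of the information is thus not enough to determine the volatility of the TMG. Three limits of our analysis should be kept in mind. We take $N\to\infty$ before the long time limit. We do not treat $T=0$, and for $T\le1/4$ our results apply only while $\kappa$ stays below one. Near $d_*$ and for $r$ close to one, we have shown that the states (22) exist and, for $T>1/4$, that a game which settles must have their volatility. We have not shown that the game settles there, and excluding persistent oscillations of $\kappa$ and $G$ in that region remains open.

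---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[3] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[4] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[5] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[6] J. P. Garrahan, E. Moro and D. Sherrington, *Continuous time dynamics of the Thermal Minority Game*, Phys. Rev. E **62**, R9 (2000).

[7] M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001).

[8] A. C. C. Coolen and J. A. F. Heimel, J. Phys. A **34**, 10783 (2001).

[9] D. Challet and M. Marsili, Phys. Rev. E **62**, 1862 (2000).

[10] A. C. C. Coolen and N. Shayeghi, arXiv:0712.0153.

[11] P. M. Clarkson and P. R. White, IEEE Trans. Acoust. Speech Signal Process. **35**, 987 (1987); H. J. Butterweck, IEEE Trans. Circuits Syst. I **48**, 739 (2001).

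[12] E. Collins-Woodfin and E. Paquette, Electron. Commun. Probab. **29**, no. 3 (2024).

[13] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, 2011), Ch. 4.

[14] Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. Mach. Learn. Res. **40**, 1683 (2015).

[15] Z. Chen and J. J. Dongarra, SIAM J. Matrix Anal. Appl. **27**, 603 (2005); N. Halko, P.-G. Martinsson and J. A. Tropp, SIAM Rev. **53**, 217 (2011), Appendix A.

[16] A. J. Stam, Inform. Control **2**, 101 (1959); A. Dembo, T. M. Cover and J. A. Thomas, IEEE Trans. Inform. Theory **37**, 1501 (1991).

[17] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1* (American Mathematical Society, 2005), Sec. 3.2.
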